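# Online Allocation with Unknown Supply on Trees: Tight Bounds from 4/3 to e/(e−1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccines and relief goods often pass through national, regional and district depots, each with stock of its own. For a single depot with unknown supply, Neoh, Choo, Yue and Tambe showed that the optimal competitive ratio for transport plus lost-sales cost is $4/3$, and they asked about hierarchical networks. We show that $4/3$ fails as soon as there is a second tier, and we determine what replaces it. We study trees in which goods move downward without lead time and all sites share one penalty. Over trees with $h$ tiers of hubs, the optimal ratio is

$$\rho_h=\frac{1}{1-\left(\frac{h}{h+1}\right)^{h+1}}=\frac43,\ \frac{27}{19},\ \frac{256}{175},\ \dots\ \longrightarrow\ \frac{e}{e-1},$$

up to an additive term that depends only on the network. The lower bound applies to randomized algorithms that know every supply. It persists when demand rates are constant and only the horizon is hidden. A deterministic policy that knows no supply in advance matches it. For fixed supplies, we also determine the optimal consistency–robustness curve at every depth. Finally, memoryless proportional rules cannot guarantee any ratio below $2$ on deep trees. If every hub has a private site, a single node with two suppliers makes the ratio infinite for some link costs.

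## 1 Introduction

Relief and immunization networks rarely have just one store. A clinic draws on a district depot, which falls back on a regional depot, which falls back on a national warehouse. Each may hold stock whose amount the planner does not know. Goods must be at the clinic before they are needed, and a patient who is turned away does not return.

The Online Shared Supply Allocation (OSSA) problem of Neoh, Choo, Yue and Tambe [NCYT26] models this situation with one hub. Their policy GPA resupplies each site with a fixed fraction of its observed demand and has the optimal competitive ratio $4/3$. Given predictions and $\lambda\in(0,1/3]$, a variant is $(1+\lambda)$-consistent and $(1+(1-\lambda)^2/(4\lambda))$-robust, which is also optimal. Hierarchical networks are the first open direction in their paper. We ask how much of these guarantees can be kept there.

**Relation to prior models.** With one hub, a unit sent to an expensive site can displace one later demand, which is then lost. In a hierarchy, the displaced demand can turn to the next hub, pay for more transport, and displace another demand there. We show that such a cascade is a ski-rental problem: using one more tier is renting, and losing the demand is buying. The constant $4/3$ is the two-day case of that problem.

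**Our contributions.** All results are for the model of Section 2.

- **Lower bound at every depth.** On some tree of depth $h$, no randomized algorithm beats $\rho_h$, even if it knows all supplies. Every ratio below $\rho_h$ is also ruled out by instances with constant demand rates and an unknown horizon (Theorem 7).
- **A matching policy.** A deterministic policy is $\rho_h$-competitive on every tree of depth $h$, even if hubs receive adversarial, observed donations (Theorem 6). If every hub has a site that it supplies at no cost, the two theorems give the optimal ratio of that particular tree in closed form.
- **Two further barriers.** Memoryless proportional rules, the direct extension of GPA, are suboptimal at depth two and cannot guarantee a ratio below $2$ over all depths (Proposition 8). Among acyclic supply graphs in which every hub has a private site, only forests admit a finite ratio for all link costs (Proposition 9).
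- **Predictions.** Without donations, the best consistency compatible with robustness $R\ge\rho_h$ over trees of depth $h$ is
$$g_h(R)=(h+1)\Big(R-\big(R^h(R-1)\big)^{1/(h+1)}\Big)$$
(Theorems 10 and 11). The case $h=1$ is the curve of [NCYT26].

Appendix A contains all proofs.

## 2 Model

**Notation.** Write $(x)_+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$. Quantities of goods are nonnegative integers.

**Definition 1 (Hierarchical OSSA).** A *network* $N$ is a tree with root $r$. Its leaves are *sites* and its other nodes are *hubs*. We identify each node $v\ne r$ with the *link* from its parent $\mathrm{par}(v)$ to $v$. A truck on link $v$ carries up to $c_v\ge1$ units and costs $w_v\ge0$. Site $i$ starts with $b_i\ge1$ units, and its demand in any step is at most $b_i$. A unit of lost demand costs $p>0$. The *depth* $h$ is the largest number of hubs above a site.

The algorithm knows the network. An *instance* specifies an unknown initial supply $s_u$ for each hub $u$, and a finite sequence of demands and donations of unknown length. If $\ell_v^t$ units cross link $v$ in step $t$, the cost is

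$$\sum_{t}\sum_{v\neq r}w_v\left\lceil \ell_v^t/c_v\right\rceil+p\cdot(\text{total lost demand}).$$

**Online order of events.** Step $t$ has three parts.

1. **Demand.** Each site $i$ observes its demand $d_i^t$ and serves as much as its stock allows. The remainder is lost.
2. **Donations.** Hubs may receive extra units, which are observed. Let $s_u^t$ be $s_u$ plus the donations to $u$ so far.
3. **Replenishment.** The algorithm places orders one after another. An order on link $v$ moves the requested amount from $\mathrm{par}(v)$ to $v$, or all the stock of $\mathrm{par}(v)$ if that is less. In the latter case the order is *short*, and the algorithm can infer $s_{\mathrm{par}(v)}$. A unit may cross several links in one step.

With $h=1$ and no donations, this is OSSA. Let $\mathrm{OPT}$ be the optimal offline cost. An algorithm is *$R$-competitive* on $N$ if $\mathbb E[\mathrm{cost}]\le R\cdot\mathrm{OPT}+\beta$ on every instance, where $\beta$ does not depend on the instance.

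**Simplifying assumptions and routes.** Let $a_v=w_v/(pc_v)$. We assume $a_v<1$, since any other link costs at least as much as it can save. A site with $w_i=0$ is a *free site* of its parent. Put

$$B=\sum_i b_i,\qquad \beta_0=\sum_{v\neq r}(pc_v+w_v).$$

For an ancestor $u$ of site $i$, let $\mathrm{dist}(i,u)$ be the sum of $a_v$ over the links between them. A *route* is a possibly empty upward path that starts at a site. If its links have costs $a_1,\dots,a_k$, in this order, write

$$A_l=\sum_{n\le l}a_n,\qquad \Pi_l=\prod_{n\le l}(1-a_n).$$

Taking maxima over all routes of $N$, define

$$\rho(N)=\frac1{1-\max A_k\Pi_k},\qquad \Gamma_N(R)=\max\left\{R(1+A_k)-\frac{R-1}{\Pi_k}\right\}.$$

For $R\ge1$, we have $\Gamma_N(R)\le R$ exactly when $R\ge\rho(N)$.

## 3 Related Work

**Multi-echelon inventory and fulfillment.** The closest work is [NCYT26]. We take from it the single-hub model, the prediction model, and the idea of ordering full trucks against a cumulative target. Its two-scenario lower bound is the first level of our construction. Classical multi-echelon theory assumes stochastic or known demand [CS60, Rou85]. Chen et al. [CCCZ26] study adversarial multi-item fulfillment in two layers, with known inventories and an unlimited upper layer. Ahmadi-Javid and Mohammadi [AM26] find optimal ratios for matching to nested resource classes. They maximize profit, capacities are known, and the choice of class does not affect the profit.

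**Online algorithms and resource allocation.** In online transportation on a general metric, the deterministic ratio is linear in the number of depots [HI25]. Our constant ratio relies on goods moving in one direction.

The number $\rho_h$ is the classical randomized ratio for ski rental when buying costs $h+1$ rents [KMMO94]. Our rental profile is the classical strategy adapted to unequal rents. Other problems are known to reduce to ski rental, including TCP acknowledgment [KKR03] and server provisioning, where Lu, Chen and Andrew [LCA13] use a last-in-first-out decomposition. Our decomposition is in that spirit. Its passing rule is deferred acceptance [GS62], and it is related to the nested structure of concave-cost transport on a line [McC99]. What we add is a decomposition for trees that works with hidden supplies, and a way to realize it with irrevocable, prepositioned truckloads. Proposition 9 adapts the standard two-vertex example from online matching [KVV90].

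**Learning-augmented algorithms.** Consistency and robustness were introduced in [LV21, PSK18]. For randomized ski rental, Wei and Zhang [WZ20] proved that robustness $R$ forces consistency $R\ln(R/(R-1))$, matching [PSK18]. That curve is the limit of $g_h$ as $h\to\infty$. The family $g_h$ therefore connects their result to that of [NCYT26].

## 4 Tiered Proportional Allocation

The policy maintains a fictitious assignment of demands to hubs, which it may revise. Real shipments are driven by the traffic that this assignment creates.

**A lower bound on the offline optimum.** Represent the $n$-th unit of demand at site $i$ by a *token* $(i,n)$. Let $\prec$ order tokens lexicographically by $(\mathrm{dist}(i,r),i,n)$. Add a dummy parent $\bot$ above the root, at distance $\infty$ from all sites. A token moves from its site to the parent hub in the step in which it is created. After that, it moves only by the following rule.

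> **Passing rule.** A hub $u$ that holds more than $s_u^t$ tokens in step $t$ may pass its $\prec$-largest token to its parent.

A *run* is any sequence of such moves. Hubs are not obliged to pass tokens, so a hub can wait until its supply becomes known. Let $\mathrm{dist}(j)$ be the distance from the site of token $j$ to its current position.

**Lemma 2 (Offline bound).** At the end of every run,

$$p\sum_j\min\{1,\mathrm{dist}(j)\}\le\mathrm{OPT}+pB.$$

**Profiles and prices.** Consider a token whose site has $k$ hubs above it. Number its possible positions $0$ (the site), $1,\dots,k$ (the hubs) and $k+1$ (the node $\bot$). Let $a_1,\dots,a_k$ be the costs on its route to the root, and put $A_{k+1}=\infty$. A *profile* is a sequence

$$1=m_0\ge m_1\ge\dots\ge m_{k+1}=0.$$

We call $m_l$ the *weight* of the token at position $l$. It is the fraction of this demand that we are still trying to serve. The *price* at position $l$ is

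$$P_l=\sum_{n=1}^{\min\{l,k\}}a_nm_n+(1-m_l).$$

It charges transport for the weight carried and a penalty for the weight dropped. Prices are nondecreasing in $l$. Write $P(j)$ for the current price of token $j$.

**The policy.** Each node $v$ has counters $\Phi_v$, $Q_v$ and $O_v$, initially zero. When a token leaves $v$ and enters its position $l$, add $m_l$ to $\Phi_v$ and $m_{l-1}-m_l$ to $Q_v$. Then $\Phi_r=0$, and

$$\sum_jP(j)=\sum_{v\neq r}a_v\Phi_v+\sum_vQ_v.\tag{1}$$

> **Algorithm 1: Tiered Proportional Allocation (TPA)**
>
> **Input:** the network and a profile for every token. Initially no hub is *exposed*.
>
> In each step $t$, create the new tokens and move them to the parents of their sites. Then repeat the following until neither case applies.
>
> (a) If an exposed hub $u$ holds more than $s_u^t$ tokens, apply the passing rule at $u$.
>
> (b) Otherwise, if $O_v<\Phi_v$ for some link $v$, choose such a $v$ with the fewest links to the root. Order $c_v$ units on $v$ and add $c_v$ to $O_v$, regardless of how much arrives. If the order is short, mark $\mathrm{par}(v)$ as exposed.

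The algorithm knows $s_u^t$ for every exposed hub, so it is online. The loop terminates because there are finitely many tokens and each moves only upward.

**Lemma 3 (Cost of TPA).** For any profiles, $\mathrm{cost}(\mathrm{TPA})\le p\sum_jP(j)+\beta_0$, with prices taken at the end of the run.

By Lemmas 2 and 3, it remains to compare each token's price with $\min\{1,\mathrm{dist}(j)\}$. This is ski rental with at most $h$ rental periods.

**Lemma 4 (Rental profile).** For $R\ge1$, define the *$R$-profile* by $m_l=(R-(R-1)/\Pi_l)_+$ for $0\le l\le k$. It satisfies $P_l\le\min\{RA_l,\Gamma_N(R)\}$ at every position.

**Lemma 5 (Worst route of $h$ links).** For $R>1$,

$$g_h(R)=\max_{a_1,\dots,a_h\in[0,1)}\left\{R(1+A_h)-\frac{R-1}{\Pi_h}\right\}.$$

The maximum is attained when every $a_l$ equals $1-(1-1/R)^{1/(h+1)}$. The function $g_h$ is nonincreasing and at least $1$, and $g_h(\rho_h)=\rho_h$. If $N$ has depth at most $h$, then $\Gamma_N(R)\le g_h(R)$ and $\rho(N)\le\rho_h$.

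## 5 Advice-free Hierarchical OSSA

Giving every token the $\rho(N)$-profile yields the upper bound.

**Theorem 6.** On every network $N$ of depth $h$, TPA with the $\rho(N)$-profile satisfies

$$\mathrm{cost}\le\rho(N)\cdot(\mathrm{OPT}+pB)+\beta_0,\qquad\text{where }\rho(N)\le\rho_h<\frac e{e-1}.$$

**Lower bounds.** Define the *chain* $C_h(a,M)$ as follows.

- The hubs are $u_1,\dots,u_h$, and $u_{l+1}$ is the parent of $u_l$.
- A remote site $x_0$ lies below $u_1$. Each of the $h$ links on its route to the root has $a_v=a$.
- Each hub $u_l$ has a free site $x_l$.
- All capacities are $1$, and $b_{x_l}=M^l$ for $0\le l\le h$.

**Theorem 7.** The following hold for randomized algorithms that are told all supplies, on instances without donations.

1. If every hub of $N$ has a free site, no algorithm is $R$-competitive on $N$ for $R<\rho(N)$. In particular, none is $R$-competitive on $C_h(\frac1{h+1},1)$ for $R<\rho_h$.
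2. For every $R<\rho_h$ there is an $M$ such that no algorithm is $R$-competitive on $C_h(\frac1{h+1},M)$, even if each site $x_l$ is promised to have demand exactly $M^l$ in every step.

For intuition, take $h=2$ and $a=1/3$, and give each hub $K$ units. A total demand of $K$ arrives at $x_0$, then at $x_1$, then at $x_2$. The instance may stop after any phase. Suppose that $y_1K$ units cross the lower paid link in the first phase, and that $y_2K$ units cross the upper one during the first two phases. As $K\to\infty$, ratio $R$ requires

$$3-2y_1\le R,\qquad 3+y_1-2y_2\le2R,\qquad 3+y_1+y_2\le3R.$$

Adding these with weights $3,2,4$ gives $R\ge27/19$.

The weight of a token in TPA depends on how far it has already been pushed. The direct extension of GPA has no such memory. Call a policy on a chain *memoryless* if there are constants $\gamma(i,u)\in[0,1]$ with the following property. The policy only ships from a hub all the way to a site $i$, always from the lowest ancestor of $i$ that has stock. During any period in which this ancestor is $u$, it ships $\gamma(i,u)$ times the demand at $i$, up to a bounded error.

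**Proposition 8.** For every $R<2$, there is a chain on which no memoryless policy is $R$-competitive. None is $\rho_2$-competitive on $C_2(\frac13,1)$. With GPA's fractions $\gamma(i,u)=\min\{1,1/(3\,\mathrm{dist}(i,u))\}$, the ratio on $C_h(\frac13,1)$ is at least $1+h/3$.

Definition 1 also makes sense on a directed acyclic graph whose sinks are the sites. Call a site *private* to a hub if that hub is its only parent.

**Proposition 9.** Consider an acyclic supply graph in which every hub has a private site. If some node has two parents, then for suitable link costs no randomized algorithm has a finite competitive ratio, even if it knows all supplies.

If no node has two parents, the graph is a forest, and Theorem 6 applies to each component.

## 6 Learning-Augmented Hierarchical OSSA

In this section there are no donations. Let $D_i$ be the total demand at site $i$. The algorithm receives nonnegative integer predictions $\hat s_u$ and $\hat D_i$, with error

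$$\eta=\sum_u|s_u-\hat s_u|+\sum_i|D_i-\hat D_i|.$$

It is *$R$-robust* if it is $R$-competitive for all predictions. It is *$C$-consistent* if it is $C$-competitive whenever $\eta=0$.

The predictions only determine which profile each token receives.

> **Algorithm 2: Prediction-guided profiles**
>
> **Input:** the predictions and a target $R\ge\rho_h$.
>
> 1. Run *Greedy* on the predicted supplies and tokens. Greedy visits tokens in $\prec$ order. For each, it finds the lowest ancestor with an unassigned unit of supply. If this hub exists and is at distance less than $1$, Greedy assigns the unit and *accepts* the token.
> 2. Put $\mu=(\rho_h-g_h(R))/(\rho_h-1)$.
> 3. Give each accepted token $\mu$ times the *break-even profile* $m_l=\mathbf 1[A_l<1]$ plus $1-\mu$ times the $\rho_h$-profile.
> 4. Give every other token, including unpredicted ones, the $R$-profile.

**Theorem 10.** Let $N$ have depth at most $h$, and let $R\ge\rho_h$. TPA with the profiles of Algorithm 2 has both of the following guarantees.

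1. Robustness: $\mathrm{cost}\le R\cdot(\mathrm{OPT}+pB)+\beta_0$.
2. Consistency and smoothness: $\mathrm{cost}\le g_h(R)\cdot(\mathrm{OPT}+pB)+2p\eta+\beta_0$.

The coefficient of $\eta$ does not depend on the depth. No better curve is possible.

**Theorem 11.** Let $R\ge\rho_h$, $C<g_h(R)$ and $a=1-(1-1/R)^{1/(h+1)}$. No randomized algorithm is both $R$-robust and $C$-consistent on $C_h(a,1)$, even if it knows all supplies. For all large $M$, the same holds on $C_h(a,M)$ when each site $x_l$ has demand exactly $M^l$ in every step.

For $R=1+(1-\lambda)^2/(4\lambda)$ with $\lambda\in(0,1/3]$, we have $g_1(R)=1+\lambda$. This recovers the trade-off in [NCYT26, Theorem 9 and Proposition 10].

That paper also suggests that stochastic demand might allow predictions to be tested online. The last part of Theorem 11 limits this approach when the horizon is unknown. There the demand is deterministic, its rates are known, and the curve still cannot be improved. We make no such claim for a known horizon.

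## 7 Conclusion, discussion, and future directions

The single-hub guarantees for OSSA are the first members of a family indexed by depth. Each additional tier strictly raises the optimal worst-case ratio, but on a tree the ratio stays below $e/(e-1)$. Reaching the optimum requires more memory than a proportional rule has. A second supplier for a single node can remove every finite guarantee.

Our upper bounds assume that goods can cross several links in one step and that all sites have the same penalty. Lead times and site-dependent penalties are not covered. We have also not optimized the additive term. Finally, Proposition 9 uses worst-case link costs. It would be useful to know which restrictions on costs restore a constant ratio when direct shipments can bypass a tier.

## A Deferred proofs

Write $\mathrm{ch}(u)$ for the set of children of $u$.

### A.1 Proofs for Section 4

**Proof of Lemma 2.** Fix an optimal offline solution. For a token $j$ at site $i_j$, let $\sigma(j)$ be the hub at which the unit serving $j$ entered the network. Put $\sigma(j)=\bot$ if $j$ is lost or is served from its site's initial stock. Transport on link $v$ costs at least $pa_v$ per unit, so

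$$p\sum_j\min\{1,\mathrm{dist}(i_j,\sigma(j))\}\le\mathrm{OPT}+pB.\tag{2}$$

Among the tokens created by step $t$, at most $s_u^t$ have $\sigma(j)=u$.

Fix an initial segment $J$ of the order $\prec$. For a node $u$, define two counts:

- $X_u^t$ is the number of tokens of $J$ that have left $u$ by the end of step $t$.
- $Y_u^t$ is the number of tokens of $J$ that are created in the subtree of $u$ by step $t$ and have $\sigma(j)$ strictly above $u$.

We prove $X_u^t\le Y_u^t$ for all $t$, by induction from the leaves. Equality holds at sites. Let $u$ be a hub with $X_u^t>0$. Consider the last time up to step $t$ at which $u$ passes a token of $J$, and say it lies in step $\tau$. Just afterwards, $u$ holds at least $s_u^\tau$ tokens. They all precede the passed token, so they belong to $J$. Hence

$$X_u^t\le\sum_{v\in\mathrm{ch}(u)}X_v^\tau-s_u^\tau\le\sum_{v\in\mathrm{ch}(u)}Y_v^\tau-s_u^\tau\le Y_u^\tau\le Y_u^t.$$

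For a token $j$ from the subtree of $u$, put

$$\varphi_u(j)=\min\{1,\mathrm{dist}(i_j,\mathrm{par}(u))\}-\min\{1,\mathrm{dist}(i_j,u)\}.$$

This is a nonnegative, nonincreasing function of $\mathrm{dist}(i_j,u)$. Within the subtree, $\mathrm{dist}(i_j,u)$ is nondecreasing along $\prec$. So on this subtree $\varphi_u$ is a nonnegative combination of indicators of initial segments. Applying $X\le Y$ to each segment gives

$$\sum_{j\text{ has left }u}\varphi_u(j)\le\sum_{j:\ \sigma(j)\text{ strictly above }u}\varphi_u(j),$$

where both sums range over tokens from the subtree of $u$.

Now sum over $u$. The terms of each token telescope. The left side becomes $\sum_j\min\{1,\mathrm{dist}(j)\}$, and the right side becomes the sum in (2). ∎

**Proof of Lemma 3.** Let $L_v$ be the total amount delivered on link $v$. Let $F_v=O_v-L_v$ be the amount ordered but not delivered. Set $L_r=F_r=0$. All these counters are nondecreasing. Rule (b) ensures that $O_v\le\Phi_v+c_v$ at all times, and that $O_v\ge\Phi_v$ at the end of each step.

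*Transport.* Each order needs at most one truck. The total cost on link $v$ is therefore at most

$$w_vO_v/c_v\le pa_v\Phi_v+w_v.\tag{3}$$

*Shortfalls at hubs.* We claim that, at the end, every hub $u$ satisfies

$$\sum_{v\in\mathrm{ch}(u)}F_v\le Q_u+F_u+\sum_{v\in\mathrm{ch}(u)}c_v.\tag{4}$$

This is immediate if at most one order drawn from $u$ is short. Otherwise consider the moment just after the last such order, in some step $t$. Three facts hold at that moment.

- Hub $u$ was already exposed and rule (a) did not apply, so $u$ holds at most $s_u^t$ tokens. Weights are at most $1$. Conservation of weight gives $\sum_{v\in\mathrm{ch}(u)}\Phi_v\le s_u^t+\Phi_u+Q_u$.
- The choice of link in rule (b) implies $O_u\ge\Phi_u$. This also holds for $u=r$, where both are zero.
- Hub $u$ is empty, so $\sum_{v\in\mathrm{ch}(u)}L_v=s_u^t+O_u-F_u$.

Together they give

$$\sum_{v\in\mathrm{ch}(u)}F_v\le\sum_{v\in\mathrm{ch}(u)}(\Phi_v+c_v)-s_u^t-\Phi_u+F_u\le Q_u+F_u+\sum_{v\in\mathrm{ch}(u)}c_v.$$

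After this moment the left side does not change and the right side does not decrease. This proves (4). Summing (4) over all hubs cancels their $F$ terms:

$$\sum_{\text{sites }i}F_i\le\sum_{\text{hubs }u}Q_u+\sum_{v\ne r}c_v.\tag{5}$$

*Lost demand.* Let superscripts denote values at the end of a step, and let $D_i^t$ be cumulative demand. Suppose site $i$ last loses demand in step $t$. It is empty after that demand, so its total loss is

$$D_i^t-b_i-L_i^{t-1}\le D_i^{t-1}-L_i^{t-1}\le D_i^{t-1}-\Phi_i^{t-1}+F_i^{t-1}=Q_i^{t-1}+F_i^{t-1}.$$

By (5), the total lost demand is at most $\sum_vQ_v+\sum_{v\ne r}c_v$. Combining this with (3) and (1) proves the lemma. ∎

**Proof of Lemma 4.** The sequence starts at $m_0=1$ and is nonincreasing. For $l\in[k]$,

$$P_l-P_{l-1}=a_lm_l+m_{l-1}-m_l.$$

If $m_l>0$, then $(R-m_l)(1-a_l)=R-m_{l-1}$, so this difference equals $Ra_l$.

If $m_l=0<m_{l-1}$, then $(R-1)/\Pi_l\ge R$. Thus $R-m_{l-1}=(R-1)/\Pi_{l-1}\ge R(1-a_l)$, and the difference $m_{l-1}$ is at most $Ra_l$.

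If both weights vanish, the difference is zero. Hence $P_l\le RA_l$ for all $l\le k$, with equality when $m_l>0$.

Let $n\le k$ be the last index with $m_n>0$. Every price is at most

$$P_{k+1}=P_n+m_n=R(1+A_n)-\frac{R-1}{\Pi_n}\le\Gamma_N(R).\qquad∎$$

**Proof of Lemma 5.** We have

$$R(1+A_h)-\frac{R-1}{\Pi_h}=(h+1)R-\left[\sum_{l=1}^hR(1-a_l)+\frac{R-1}{\Pi_h}\right].$$

The $h+1$ terms in brackets have product $R^h(R-1)$. The AM–GM inequality gives the stated maximum. Equality holds when $(1-a_l)^{h+1}=1-1/R$ for all $l$.

For fixed costs, the expression is affine in $R$ with slope $1+A_h-1/\Pi_h\le0$. So $g_h$ is nonincreasing. Taking all costs to be zero shows $g_h\ge1$. At $R=\rho_h$ we have $(1-1/R)^{1/(h+1)}=h/(h+1)$, and so $g_h(\rho_h)=\rho_h$.

Padding shorter routes with zero-cost links gives $\Gamma_N\le g_h$. In particular $\Gamma_N(\rho_h)\le\rho_h$, which means $\rho(N)\le\rho_h$. ∎

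### A.2 Proofs for Section 5

**Proof of Theorem 6.** For $R=\rho(N)$ we have $\Gamma_N(R)\le R$. Lemma 4 therefore gives $P(j)\le R\min\{1,\mathrm{dist}(j)\}$ for every token. Apply Lemma 3 and then Lemma 2. The bound on $\rho(N)$ follows from Lemma 5 and $(1-\frac1{h+1})^{h+1}<1/e$. ∎

The lower bounds in Theorems 7 and 11 share one construction. Fix a route with costs $a_1,\dots,a_k$, where $k\ge1$, from a site $x_0=u_0$ through hubs $u_1,\dots,u_k$. For $l\in[k]$, let $Z_l$ be the subtree rooted at $u_{l-1}$. Goods can enter it only through the $l$-th link of the route. Let $Z_{k+1}$ be the whole network, and put $W=\sum_vw_v$.

A *$(K,\varepsilon)$-ladder* consists of supplies, a demand sequence, and steps $T_1<\dots<T_{k+1}$. Let $I_l$ be the instance that stops after step $T_l$. We require two properties.

- **(L1)** For each $l\in[k+1]$, the demand in $Z_l$ through step $T_l$ exceeds the total supply of the hubs in $Z_l$ by at least $K$.
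- **(L2)** $\mathrm{OPT}(I_l)\le pK(A_l+\varepsilon)+W$ for $l\in[k]$, and $\mathrm{OPT}(I_{k+1})\le pK(1+\varepsilon)+W$.

**Lemma 12.** Fix $R,C,\beta,\varepsilon\ge0$, and consider $(K,\varepsilon)$-ladders with $K$ arbitrarily large. Suppose a randomized algorithm receives the same advance information on all instances of a ladder. Suppose its expected cost is at most $R\cdot\mathrm{OPT}+\beta$ on $I_1,\dots,I_k$, and at most $C\cdot\mathrm{OPT}+\beta$ on $I_{k+1}$. Then

$$C\ge R(1+A_k)-\frac{R-1+\varepsilon\max\{R,C\}}{\Pi_k}.$$

*Proof.* Let $y_lK$ be the expected number of units that cross the $l$-th link before step $T_l$. This number is the same on $I_l,\dots,I_{k+1}$. Put $G_l=\sum_{n\le l}a_ny_n$.

For $l\in[k]$, the expected transport cost on $I_l$ is at least $pKG_l$. By (L1), the expected lost demand is at least $K-y_lK-B$. On $I_{k+1}$, the corresponding bounds are $pKG_k$ and $K-B$. Define

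$$\delta=\max\{R,C\}\left(\varepsilon+\frac W{pK}\right)+\frac{\beta+pB}{pK}.$$

Then (L2) and the assumed guarantees give

$$G_l+1-y_l\le RA_l+\delta\quad(l\in[k]),\qquad G_k+1\le C+\delta.$$

Let $z_l=R-1+\delta+RA_l-G_l$. The first inequality says $R-y_l\le z_l$. Hence

$$z_l-z_{l-1}=a_l(R-y_l)\le a_lz_l,$$

so $z_l\le z_{l-1}/(1-a_l)$. It follows that $z_k\le(R-1+\delta)/\Pi_k$. The second inequality says $C\ge R(1+A_k)-z_k$. Let $K\to\infty$. ∎

**Lemma 13.**

1. If every hub has a free site, then every nonempty route has a $(K,0)$-ladder for all $K\ge1$.
2. Let $M\ge2$, and let $K$ be a positive multiple of $M^h$. The route from $x_0$ to the root of $C_h(a,M)$ has a $(K,\frac{h+1}{M-1})$-ladder in which $x_l$ has demand $M^l$ in every step.

*Proof.* In both parts, the offline solution makes all its shipments in step 1. Initial stocks cover the demand of that step.

(1) Let $x_l$ be a free site of $u_l$. Give each of $u_1,\dots,u_k$ supply $K$, and give all other hubs nothing. For $n=0,\dots,k$ in turn, let $x_n$ have demand $1$ for $K$ steps. There is no other demand. Put $T_l=lK$.

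By step $T_l$, the set $Z_l$ has received demand $lK$, and its hubs have supply $(l-1)K$. This proves (L1). On $I_l$, let $u_n$ supply $x_n$ at no cost for each $1\le n<l$. If $l\le k$, send the $K$ units of $u_l$ to $x_0$, at cost at most $pKA_l+W$. If $l=k+1$, forgo the first phase, at cost at most $pK$. This proves (L2).

(2) Put $T_1=K$ and $T_{n+1}=T_n+K/M^n$. Give $u_n$ the supply $M^nT_{n+1}$, for $n\in[h]$. Consider $I_l$. For $0\le n<l$,

$$0\le M^n(T_l-T_{n+1})\le\frac K{M-1}.$$

So the demand at $x_0$ lies between $K$ and $K+K/(M-1)$. For $1\le n<l$, the demand at $x_n$ exceeds the supply of $u_n$ by an amount between $0$ and $K/(M-1)$. This proves (L1).

For $n\ge l$, hub $u_n$ can cover all the demand at $x_n$. If $l\le h$, then $u_l$ has $M^l(T_{l+1}-T_l)=K$ units to spare. Let every hub supply its free site as far as it can, and send the spare units of $u_l$ to $x_0$ when $l\le h$. The total loss is at most $(h+1)K/(M-1)$, plus $K$ if $l=h+1$. This proves (L2). ∎

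**Proof of Theorem 7.** Apply Lemma 12 with $C=R$, taking the supplies as the advance information. Its conclusion rearranges to

$$1/R\le1-A_k\Pi_k+\varepsilon.$$

Part 1 follows from Lemma 13(1), applied to a route that maximizes $A_k\Pi_k$. On the chain with $a=1/(h+1)$, the full route has $A_h\Pi_h=(h/(h+1))^{h+1}=1-1/\rho_h$. Part 2 follows from Lemma 13(2), with $M$ so large that $(h+1)/(M-1)<1/R-1/\rho_h$. ∎

**Proof of Proposition 8.** Suppose a memoryless policy is $R$-competitive on $C_h(a,1)$. Below, $K\to\infty$, and $O(1)$ terms do not depend on $K$.

First, $\gamma(x_l,u_l)=1$ for $l\in[h]$. Otherwise, supply $K$ at $u_l$ and demand $K$ at $x_l$ would give unbounded cost with $\mathrm{OPT}=0$.

Next let $\gamma=\min_{l\in[h]}\gamma(x_{l-1},u_l)$. For a minimizing $l$, put supply $K$ at $u_l$ only, and demand $K$ at $x_{l-1}$ only. The policy pays at least $pK(\gamma a+1-\gamma)-O(1)$, while $\mathrm{OPT}\le pKa$. Hence

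$$\gamma\ge\frac{1-Ra}{1-a}.\tag{6}$$

Now let $K_l=\lfloor\gamma^lK\rfloor$, with $K_0=K$. Give $u_l$ the supply $K_l$. In phases $l=0,\dots,h$, let a total demand of $K_l$ arrive at $x_l$.

We claim that, by the end of phase $l-1$, hub $u_l$ has sent all but $O(1)$ of its supply to $x_0,\dots,x_{l-1}$. For $l\ge2$, induction shows that $u_{l-1}$ starts this phase with $O(1)$ units. It is therefore empty after $O(1)$ demands. From then on, or from the start if $l=1$, hub $u_l$ supplies $x_{l-1}$ at rate at least $\gamma$ until it is empty or the phase ends. Since $K_l\le\gamma K_{l-1}+1$, and since $x_l$ has had no demand yet, the claim follows.

Each of these units crosses a paid link. Total demand exceeds total supply by $K$, so at least $K-B$ demands are lost. Serving only the free sites shows $\mathrm{OPT}\le pK$. Therefore

$$R-1\ge a\sum_{l=1}^h\gamma^l.\tag{7}$$

For the first statement we may assume $1<R<2$. Take $a=h^{-1/2}$ and substitute (6) into (7). As $h\to\infty$, the resulting right side tends to $1/(R-1)>R-1$, a contradiction.

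For $h=2$, $a=1/3$ and $R=27/19$, inequality (6) gives $\gamma\ge15/19$. Then (7) requires $8/19\ge170/361$, which is false.

Finally, GPA's fractions have $\gamma=1$ when $a=1/3$, so (7) gives $R\ge1+h/3$. ∎

**Proof of Proposition 9.** Let $x$ have distinct parents $u$ and $u'$, with private sites $y$ and $y'$. Let $x^*=x$ if $x$ is a site, and let $x^*$ be a private site of $x$ otherwise. Set all capacities and demand bounds to $1$. Make the links $u\to x$, $u'\to x$, $u\to y$ and $u'\to y'$ free, as well as $x\to x^*$ if present. Every other link costs $p/2$.

Give $u$ and $u'$ supply $K$ each, and give the other hubs nothing. A total demand of $K$ arrives at $x^*$. Then a total demand of $K$ arrives at $y$ or $y'$, chosen uniformly at random. In both cases $\mathrm{OPT}=0$.

Call a demand *cheap* if it is served by a unit from $u$ or $u'$ that used only free links. In the first phase, let $n$ and $n'$ count the cheap demands served from $u$ and $u'$. Then $n+n'\le K$. The second phase has at most $K-n$ cheap demands if $y$ is chosen, and at most $K-n'$ otherwise. Conditional on the first phase, the expected number of other demands is thus at least

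$$(K-n-n')+\frac{n+n'}2\ge\frac K2.$$

At most two of them are served from initial stock. Each remaining one costs at least $p/2$. The expected cost is therefore unbounded as $K\to\infty$. ∎

### A.3 Proofs for Section 6

After TPA finishes, extend its run, for the analysis only, by applying the passing rule at all hubs until it no longer applies. Call the result the *settled run*. Prices can only rise during this extension. Hence Lemmas 2 and 3 both hold for the settled positions.

Let $\mathcal S$ and $\hat{\mathcal S}$ be the sets of tokens that Greedy accepts on the true and predicted data.

**Lemma 14.** A token $j$ of the true instance has settled distance less than $1$ exactly when $j\in\mathcal S$. Moreover, $|\mathcal S\triangle\hat{\mathcal S}|\le2\eta$.

*Proof.* When hub $u$ passes token $j$, it keeps at least $s_u$ tokens that precede $j$. This remains true from then on: whenever $u$ later passes a token that precedes $j$, it again keeps at least $s_u$ smaller tokens. On the other hand, if $j$ ends at $u$, then fewer than $s_u$ tokens preceding $j$ end there. So $j$ ends at its lowest ancestor $u$ at which fewer than $s_u$ preceding tokens end, or at $\bot$ if there is none.

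We show by induction along $\prec$ that $j$ ends at a hub $u$ at distance less than $1$ exactly when Greedy assigns it a unit of $u$. Suppose $u$ is an ancestor at distance less than $1$ from the site of $j$. Then it is also at distance less than $1$ from the site of every preceding token below it. By induction, the preceding tokens that end at $u$ are exactly those to which Greedy assigned a unit of $u$. The two procedures therefore treat $j$ in the same way. This proves the first statement.

For the second, compare two executions of Greedy on the same tokens, one of which has an extra unit at a hub $u$. They act identically until some token takes this unit while the other execution has no unit left at $u$. If the other execution accepts the token at a higher hub, the discrepancy becomes one extra unit at that hub, and we repeat the argument. If it does not accept the token, the remaining supplies coincide from then on. Thus changing one unit of supply changes the accepted set by at most one token.

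Adding a token changes the accepted set by at most two tokens: the token itself, and one more through the unit it may consume. The true data can be turned into the predicted data by $\eta$ unit changes. ∎

**Lemma 15.** Let $R\ge\rho_h$ and $C=g_h(R)$, and let the network have depth at most $h$. The mixture in step 3 of Algorithm 2 is a profile. It satisfies $P_l\le CA_l$ if $A_l<1$, and $P_l\le\min\{R,2\}$ otherwise.

*Proof.* Write $\rho=\rho_h$. Lemma 5 gives $1\le C\le\rho$. So $\mu\in[0,1]$, the mixture is a profile, and $\mu+(1-\mu)\rho=C$.

The break-even profile has price $A_l$ when $A_l<1$, and price at most $2$ otherwise. By Lemmas 4 and 5, the $\rho$-profile has price at most $\rho\min\{1,A_l\}$. Prices are affine in the profile. The mixture therefore has price at most $CA_l$ when $A_l<1$, and at most $\rho+\mu(2-\rho)\le2$ otherwise. It remains to prove

$$\mu(2-\rho)\le R-\rho.\tag{8}$$

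Put $\nu=h/(h+1)$ and $\theta=\nu^{h+1}<1/2$. Taking every $a_l=1/(h+1)$ in Lemma 5 gives $g_h(R)\ge R(1+\nu)-(R-1)\nu^{-h}$, with equality at $R=\rho$. Hence

$$\rho-C\le(\nu^{-h}-1-\nu)(R-\rho).$$

So (8) follows if

$$\nu^{-h}-1-\nu\le\frac{\rho-1}{2-\rho}=\frac\theta{1-2\theta}.$$

After adding $1$ to both sides, this reads $\nu(1-\theta)/\theta\le(1-\theta)/(1-2\theta)$. Equivalently,

$$\nu^h+2\nu^{h+1}\ge1.$$

For $h=1,2,3$, the left side equals $1$, $28/27$ and $135/128$. For $h\ge4$, we have $\nu^h>1/e>0.36$ and $\nu^{h+1}\ge(4/5)^5>0.32$, which suffices. ∎

**Proof of Theorem 10.** Let $C=g_h(R)\le R$, and use the settled positions. By Lemmas 4 and 5, a token with the $R$-profile has price at most $\min\{R\,\mathrm{dist}(j),C\}$. Together with Lemma 15, this gives $P(j)\le R\min\{1,\mathrm{dist}(j)\}$ for every token. Lemmas 2 and 3 now give robustness.

For the second guarantee, Lemma 14 leaves four cases for a token $j$ of the true instance.

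| Token $j$ | Settled distance | Bound on $P(j)$ |
|---|---|---|
| in both $\mathcal S$ and $\hat{\mathcal S}$ | less than $1$ | $C\,\mathrm{dist}(j)$ |
| in neither | at least $1$ | $C$ |
| in $\mathcal S$ only | less than $1$ | $\mathrm{dist}(j)+1$ |
| in $\hat{\mathcal S}$ only | at least $1$ | $2$ |

The first and fourth bounds come from Lemma 15. The second comes from Lemmas 4 and 5, and the third holds for any profile. Since $C\ge1$,

$$\sum_jP(j)\le C\sum_j\min\{1,\mathrm{dist}(j)\}+|\mathcal S\triangle\hat{\mathcal S}|.$$

Apply Lemmas 14, 2 and 3. ∎

**Proof of Theorem 11.** Use the ladders of Lemma 13 on the route from $x_0$ to the root. On every instance of a ladder, give the algorithm the true supplies, and use the total demands of $I_{h+1}$ as predictions. Then $\eta=0$ on $I_{h+1}$. Consistency applies to that instance, and robustness applies to the others.

Since $C<g_h(R)\le R$, Lemmas 12 and 5 give

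$$C\ge g_h(R)-\frac{R\varepsilon}{(1-a)^h}.$$

On $C_h(a,1)$ we may take $\varepsilon=0$, which contradicts $C<g_h(R)$. For constant demand rates we take $\varepsilon=(h+1)/(M-1)$, which gives the same contradiction for all large $M$. ∎
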